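\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Fsq}{F^{\operatorname{sq}}}
\newcommand{\Esq}{E_F^{\operatorname{sq}}}

\begin{document}

\title{\textbf{The fidelity of recovery of circuit-specified states is complete for two-message quantum interactive proofs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the computational complexity of the fidelity of recovery $F(A;B|C)$ for states specified by quantum circuits. Estimating this quantity was known to be hard for QSZK and contained in QIP(2). We prove that it is QIP(2)-complete, even if the lost system $A$ is one qubit and the fidelity is promised to be close either to one or to its least possible value $1/4$. The complexity has a threshold. For inputs of length $n$ and constant $s\in(1/4,1)$, deciding between $F(A;B|C)\geq1-n^{-\gamma}$ and $F(A;B|C)\leq s$ is QIP(2)-complete when $0<\gamma<2$ and QSZK-complete when $\gamma>2$. The main step is to prove QIP(2)-completeness of deciding whether a channel on one share approximately converts one bipartite state into another, or equivalently, whether two overlapping marginals are approximately compatible. We then show that the geometric squashed entanglement is computable, and that estimating it for circuit-specified states is QIP(2)-complete as well. The same constructions answer questions of Seshadreesan and Wilde: the surprisal of the fidelity of recovery is as asymmetric as its dimension bound allows, and the geometric squashed entanglement is lockable and is not an LOCC monotone.
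\end{abstract}

\section{Introduction}

The conditional quantum mutual information
\begin{equation}
I(A;B|C)_\rho\equiv H(AC)_\rho+H(BC)_\rho-H(C)_\rho-H(ABC)_\rho
\end{equation}
vanishes exactly when the loss of system $A$ can be undone by a channel acting on $C$. To study the approximate version of this statement, Seshadreesan and Wilde \cite{SW} introduced the \textit{fidelity of recovery} and its surprisal,
\begin{equation}
F(A;B|C)_\rho\equiv\max_{\mathcal R_{C\to AC}}F(\rho_{ABC},\mathcal R(\rho_{BC})),\qquad I_F(A;B|C)_\rho\equiv-\log F(A;B|C)_\rho,
\end{equation}
where $F(P,Q)\equiv\Vert\sqrt P\sqrt Q\Vert_1^2$. Fawzi and Renner \cite{FR} proved that
\begin{equation}
I(A;B|C)_\rho\geq I_F(A;B|C)_\rho.\label{eq:FR}
\end{equation}
Berta and Tomamichel \cite{BT} showed that the fidelity of recovery is multiplicative and is given by a semidefinite program, of size exponential in the number of qubits. More recently, it has appeared as an exponent in assisted state redistribution \cite{Renyi} and as a tool in the theory of topological phases \cite{HKSS,KKR}.

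How hard is it to tell whether a state of many qubits is recoverable? Cooney \textit{et al.} \cite{Cooney} posed this question for states specified by quantum circuits. They placed the problem in QIP(2), the class of problems with two-message quantum interactive proofs, and showed that it is hard for QSZK, the class of problems with quantum statistical zero-knowledge proofs. To our knowledge these have remained the best bounds, and even NP-hardness was not known.

The two bounds suggest different pictures of recoverability. QSZK captures the difficulty of comparing two states or two entropies \cite{Wat,BST}, and there are reasons to expect recoverability to be of this kind. Exact recoverability is decided by entropies. For pure $\rho_{ABC}$, the duality relation of \cite{SW} reduces the problem to testing whether $\rho_{AB}$ is nearly a product state. In quantum error correction, one explicit map is always nearly optimal \cite{BK}. On the other hand, QIP(2) contains NP and QMA, so hardness for this class would mean that the optimization over recovery maps can encode the search for an arbitrary proof. We show that both pictures are correct, in regimes separated by an infidelity of about $n^{-2}$.

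The obstacle to proving hardness is the following. A verifier accepts a whole subspace of states, and in general cannot prepare the state that a successful prover leaves behind. The standard complete problem for QIP(2), which asks whether some input to a given channel produces a given output \cite{Wat,HMW}, lets the channel discard this unknown state. In a recovery problem, nothing is discarded after the prover acts, and the entire output must match one efficiently preparable state.

Our solution draws on several known ideas. We use history states \cite{KSV} whose tested marginals reveal nothing about the witness. Such states were introduced by Grilo, Slofstra, and Yuen \cite{GSY}, and Broadbent and Grilo \cite{BG} used them to prove QMA-hardness of the consistency of many local marginals. We give a short construction suited to our purpose, in the spirit of private circuits \cite{ISW} and based on the Clifford hierarchy \cite{GC}. A form of teleportation then merges all of the tests into a single conversion between two states. Finally, we embed this conversion into the recovery of one qubit, using a shift register like those in catalysis and coherent state exchange \cite{DFLY,LTW}.

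\section{Summary of results}

In all of the complexity statements, states are specified by circuits, and hardness is with respect to deterministic polynomial-time many-one reductions.

\subsection{Fidelity of conversion}

For states $\alpha_{RX}$ and $\beta_{RY}$, define the \textit{fidelity of conversion}
\begin{equation}
F(\alpha\to\beta)\equiv\max_{\mathcal N_{X\to Y}}F(\beta_{RY},\mathcal N(\alpha_{RX})),
\end{equation}
where the maximum is over channels. This is the generalized fidelity of recovery of \cite{BT}, and $F(A;B|C)_\rho=F(\rho_{BC}\to\rho_{ABC})$. We prove that for all constants $0<b<a<1$, deciding between $F(\alpha\to\beta)\geq a$ and $F(\alpha\to\beta)\leq b$ is QIP(2)-complete, even if $Y$ is classical (Theorem~\ref{thm:conv}). Equivalently, the approximate quantum marginal problem is QIP(2)-complete already for two marginals.

\subsection{Fidelity of recovery}

Let $A$ be a qubit, let $n$ be the length of the input, and fix $\gamma>0$ and $s\in(1/4,1)$. Denote by $\operatorname{FoR}(\gamma,s)$ the problem of deciding between
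\begin{equation}
F(A;B|C)_\rho\geq1-n^{-\gamma}\quad\text{(yes)}\qquad\text{and}\qquad F(A;B|C)_\rho\leq s\quad\text{(no)}.
\end{equation}
We exclude the finitely many inputs for which $1-n^{-\gamma}\leq s$. The constant $1/4$ is the least value that the fidelity of recovery of a qubit can take \cite{SW}. Theorem~\ref{thm:main} and Corollary~\ref{cor:asym} give the following.

\begin{enumerate}
\item \textbf{(Completeness)} $\operatorname{FoR}(\gamma,s)$ is QIP(2)-complete if $\gamma<2$.
\item \textbf{(Threshold)} $\operatorname{FoR}(\gamma,s)$ is QSZK-complete if $\gamma>2$.
\item \textbf{(Asymmetry)} For $A$ of any dimension $d$, with $B$ and $C$ unrestricted, the supremum of $|I_F(B;A|C)-I_F(A;B|C)|$ equals $2\log d$.
\end{enumerate}

\subsection{Geometric squashed entanglement}

The geometric squashed entanglement \cite{SW} is $\Esq(A;B)_\rho\equiv-\frac12\log\Fsq(A;B)_\rho$, where $\Fsq(A;B)_\rho$ is the supremum of $F(A;B|E)_\omega$ over all extensions $\omega_{ABE}$ of $\rho_{AB}$. The dimension of $E$ is not bounded. In Section~\ref{sec:gse} we prove the following.

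\begin{enumerate}
\item \textbf{(Computability)} A semidefinite program involving $B$ and $m+1$ copies of $A$ determines $\Esq(A;B)_\rho$ to within $\log(1+1/m)$.
\item \textbf{(Completeness)} For all constants $0<b<a<1$, deciding between $\Fsq(A;B)_\rho\geq a$ and $\Fsq(A;B)_\rho\leq b$ is QIP(2)-complete.
\item \textbf{(Locking)} One classical bit from Alice to Bob can increase $\Esq$ by an arbitrary amount.
\end{enumerate}

\section{Preliminaries}

\textbf{States and fidelity.} Hilbert spaces are finite-dimensional and logarithms are base two. We write $\pi$ for a maximally mixed state, $\Phi$ for a maximally entangled state, $\sqrt F$ for the root fidelity, and $\Delta(\rho,\sigma)\equiv\frac12\Vert\rho-\sigma\Vert_1$. The symbol $\mathbb E$ denotes a uniform average. We use the following standard facts \cite{Book}.

\begin{enumerate}
\item[(F1)] The fidelity of positive semidefinite operators does not decrease under channels, is multiplicative on tensor products, and is homogeneous of degree one in each argument. The root fidelity is additive on direct sums.
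\item[(F2)] The fidelity is non-decreasing in each argument with respect to the operator order, and $\sqrt F(P,Q+Q')\leq\sqrt F(P,Q)+\sqrt F(P,Q')$. The latter follows from $\Tr\sqrt{X+Y}\leq\Tr\sqrt X+\Tr\sqrt Y$.
\item[(F3)] (Uhlmann's theorem.) Given states $\rho,\sigma$ and an extension of $\rho$, some extension of $\sigma$ has fidelity $F(\rho,\sigma)$ with it. The same holds for purifications on a large enough system. Every extension of $\rho$ arises from a channel acting on a purifying system.
\item[(F4)] For states, $1-\sqrt F\leq\Delta\leq\sqrt{1-F}$.
\end{enumerate}

\textbf{Recovery.} From \cite{SW} we use that $F(A;B|C)$ and $\Fsq(A;B)$ do not decrease under local channels on $A$ and $B$. They equal $1/d^2$ on a maximally entangled state of Schmidt rank $d$ (with $C$ trivial). They change by at most $8\sqrt\varepsilon$ between states of fidelity at least $1-\varepsilon$. The proof of the last fact uses only monotonicity and the triangle inequality for $\sqrt{1-F}$, so it applies also to $F(\alpha\to\beta)$. From \cite{BT} we use that, for all states,
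\begin{equation}
F(\alpha\otimes\alpha'\to\beta\otimes\beta')=F(\alpha\to\beta)\,F(\alpha'\to\beta').\label{eq:mult}
\end{equation}

\textbf{Circuits.} A state is specified by a circuit of Hadamard, phase, and Toffoli gates acting on $\ket{0\cdots0}$, with each output qubit assigned to a system or discarded. The length of the description is at least the number of qubits.

We describe our constructions using arbitrary one- and two-qubit gates with efficiently computable entries. By the Solovay--Kitaev theorem \cite{KSV}, they can be compiled to accuracy $2^{-\ell}$, with an overhead polynomial in $\ell$ and in the logarithm of the size. This changes the fidelities above by $O(2^{-\ell})$. All of our promises leave room for such an error, and we do not mention it again. Reductions handle finitely many short inputs by table lookup.

\textbf{Proof systems.} In a two-message proof system, the verifier prepares a pure state, keeps a register $V$ in the state $\tau_V$, and sends the rest. The prover returns a register $M$. The verifier applies a circuit $W$ to $D\equiv VM$ and accepts if a designated qubit is found in the state $\ket1$. Any ancillas are included in $V$. By (F3), the maximum acceptance probability is
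\begin{equation}
p_{\max}=\max\{\Tr[\Pi_{\rm acc}W\xi_DW^\dag]:\xi_V=\tau_V\}.\label{eq:pmax}
\end{equation}
We quote three results.

\begin{enumerate}
\item[(C1)] A two-message proof system with an inverse-polynomial gap between efficiently computable completeness and soundness bounds can be replaced by one with completeness $1-2^{-r}$ and soundness $2^{-r}$, for any polynomial $r$ \cite{JUW}.
\item[(C2)] For every problem in QSZK, an instance of length $\ell$ can be mapped efficiently to circuits for states $\sigma_0,\sigma_1$ such that $\Delta(\sigma_0,\sigma_1)\leq2^{-\ell}$ for yes instances and $\Delta(\sigma_0,\sigma_1)\geq1-2^{-\ell}$ for no instances \cite{Wat}.
\item[(C3)] Deciding whether $H(\sigma_0)-H(\sigma_1)$ is at least $1/2$ or at most $-1/2$ is in QSZK \cite{BST}.
\end{enumerate}

\section{Fidelity of conversion}

In this section, we prove that estimating the fidelity of conversion is QIP(2)-complete. We begin by rewriting it as a marginal problem.

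\begin{proposition}[Two marginals]\label{prop:marg}
Let $\alpha_{RXE}$ purify $\alpha_{RX}$. Then
\begin{equation}
F(\alpha\to\beta)=\max_{\xi_{RE}=\alpha_{RE}}F(\xi_{RY},\beta_{RY})=\max_{\substack{\xi_{RE}=\alpha_{RE}\\ \xi'_{RY}=\beta_{RY}}}F(\xi,\xi'),
\end{equation}
where $\xi$ and $\xi'$ are states on $REY$. The last maximum is unchanged if we allow all $\xi,\xi'\geq0$ with $\xi_{RE}\leq\alpha_{RE}$ and $\xi'_{RY}\leq\beta_{RY}$.
\end{proposition}

\begin{proof}
Both equalities follow from (F3). For the last claim, add $(\alpha_{RE}-\xi_{RE})\otimes\pi_Y$ to $\xi$ and $(\beta_{RY}-\xi'_{RY})\otimes\pi_E$ to $\xi'$, and apply (F2).
\end{proof}

\subsection{A two-message proof system}

The following quantity provides all of our containments in QIP(2). Its proof system runs several tests in superposition, following the idea of \cite{Cooney}.

\begin{definition}[Chain fidelity]
For states $\rho^0_{AB},\ldots,\rho^m_{AB}$, let
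\begin{equation}
\Gamma(\rho^0,\ldots,\rho^m)\equiv\max\frac1m\sum_{j=1}^m\sqrt F(\xi^{j-1},\xi^j),\label{eq:chain}
\end{equation}
where each $\xi^j$ ranges over the states on $BA_0\cdots A_m$ whose marginal on $A_jB$ is $\rho^j$.
\end{definition}

By Proposition~\ref{prop:marg}, $\sqrt F(\alpha\to\beta)=\Gamma(\alpha_{RE},\beta_{RY})$, where $R$ plays the role of $B$, and $E$ and $Y$ are padded to a common size.

\begin{proposition}[Proof system]\label{prop:protocol}
Given circuits for $\rho^0,\ldots,\rho^m$, there is an efficient two-message verifier whose maximum acceptance probability is
\begin{equation}
\frac12+\frac{m}{2(m+1)}\,\Gamma(\rho^0,\ldots,\rho^m).
\end{equation}
\end{proposition}

\begin{proof}
Let $\ket{\psi^j}_{ABZ}$ be the purification of $\rho^j$ produced by its circuit. The verifier prepares
\begin{equation}
\frac1{\sqrt{m+1}}\sum_{j=0}^m\ket j_J\ket j_{J'}\ket{\psi^j}_{ABZ}
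\end{equation}
and sends $J'Z$. The prover returns $J'$ and $m$ registers isomorphic to $A$. Controlled on $J=j$, the verifier subtracts $j$ from $J'$ modulo $m+1$ and inserts his own register $A$ at position $j$ among those received. Including the prover's memory, the state is now $(m+1)^{-1/2}\sum_j\ket j_J\ket{v_j}$, where $v_j$ is a unit vector with marginal $\rho^j$ on $A_jB$.

The verifier accepts according to the measurement operator $\frac12I+\frac14(\Sigma+\Sigma^\dag)$ on $J$, where $\Sigma\equiv\sum_{j=1}^m|j\rangle\langle j-1|$. To implement it, he picks a parity at random and measures in the basis $(\ket{j-1}\pm\ket j)/\sqrt2$ for $j$ of that parity. He accepts on a plus sign and tosses a coin on an unpaired endpoint. The acceptance probability is
\begin{equation}
\frac12+\frac1{2(m+1)}\sum_{j=1}^m\operatorname{Re}\langle v_{j-1}|v_j\rangle,
\end{equation}
which by (F1) is at most the claimed value.

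Conversely, take optimal states $\xi^j$. By (F3) we can choose purifications $v_0,v_1,\ldots$ in turn so that $\langle v_{j-1}|v_j\rangle=\sqrt F(\xi^{j-1},\xi^j)$. Since $v_j$ purifies $\rho^j$, the prover can create it by an isometry on $Z$, controlled on $J'=j$. The subtraction then resets $J'$ to $\ket0$.
\end{proof}

\subsection{Masking a circuit}

We next rewrite the verifier's circuit so that each step acts on a maximally mixed state, whatever the input. Let $D$ consist of $N$ qubits, and label its Pauli operators as $P_u$ with $u\in\{0,1\}^{2N}$. Introduce key registers $K$ and $L$ of $2N$ qubits each, put $Q\equiv DKL$, and define
\begin{equation}
\Enc(\xi_D)\equiv\mathbb E_u\,P_u\xi P_u^\dag\otimes\proj u_K\otimes\pi_L.
\end{equation}
Let $\Dec$ be the channel that measures $K$, applies $P_u^\dag$ to $D$ on outcome $u$, and discards $KL$. Both channels act separately on each qubit of $D$ and its key bits.

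\begin{lemma}[Masking]\label{lem:mask}
Let $W$ be a circuit of $m$ Hadamard, phase, and Toffoli gates on $D$, and let $T\equiv3m$. There are efficiently implementable unitaries $U_1,\ldots,U_T$, with $U_i$ acting on a subsystem $S_i\in\{DL,DK,KL\}$, that have the following properties. Here $U_{[i]}\equiv U_i\cdots U_1$, with $U_{[0]}\equiv I$.
\begin{enumerate}
\item For every state $\xi_D$ and every $i$, the marginal of $U_{[i-1]}\Enc(\xi)U_{[i-1]}^\dag$ on $S_i$ is maximally mixed. Moreover, $U_{[T]}\Enc(\xi)U_{[T]}^\dag=\Enc(W\xi W^\dag)$.
\item For every state $\zeta_Q$, we have $\Dec(U_{[T]}\zeta U_{[T]}^\dag)=W\Dec(\zeta)W^\dag$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat a single gate $G$. For each of the three types of gate, $\tilde P_u\equiv GP_uG^\dag$ is a Clifford unitary. Hence there is a permutation $\lambda_u$ of the Pauli labels such that $\tilde P_u^\dag P_w\tilde P_u=P_{\lambda_u(w)}$ up to a phase. This permutation reads and changes only the key bits of the qubits on which $G$ acts. Writing $u$ and $w$ for the contents of $K$ and $L$, the three steps are as follows:
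\begin{enumerate}
\item[(a)] on $DL$, apply $P_wG$ to $D$;
\item[(b)] on $DK$, apply $\tilde P_u^\dag$ to $D$;
\item[(c)] on $KL$, apply the permutation $(u,w)\mapsto(\lambda_u(w),u)$.
\end{enumerate}
Since $\tilde P_u^\dag G=GP_u^\dag$, their product acts, up to a phase depending on $(u,w)$, as
\begin{equation}
\ket\psi\ket{u,w}\longmapsto P_{\lambda_u(w)}\,G\,P_u^\dag\ket\psi\ket{\lambda_u(w),u}.\label{eq:gadget}
\end{equation}
This map permutes the key values, so it takes blocks that are diagonal in the keys to such blocks, and likewise for off-diagonal ones. The second claim therefore follows from \eqref{eq:gadget}. The permutation preserves the uniform distribution on keys, so $\Enc(\xi)$ is mapped to $\Enc(G\xi G^\dag)$.

It remains to check the marginals when the input is $\Enc(\xi)$. Before (a), discarding $K$ averages over $P_u$, which leaves $DL$ maximally mixed. Before (b), discarding $L$ averages over $P_w$, which leaves $DK$ maximally mixed. Before (c), the keys are still uniformly distributed classical strings.
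\end{proof}

\subsection{From a verifier to a pair of states}

\begin{proposition}[Reduction]\label{prop:red}
Consider a two-message verifier as in \eqref{eq:pmax}, and let $T$ be three times the number of gates of $W$. One can efficiently construct circuits for states $\alpha_{RX}$ and $\beta_{RY}$, with $Y$ classical, such that $F(\alpha\to\beta)\geq p_{\max}$ and
\begin{equation}
p_{\max}\leq\tfrac12\quad\Longrightarrow\quad F(\alpha\to\beta)\leq1-10^{-4}(T+1)^{-4}.
\end{equation}
\end{proposition}

\begin{proof}
We first define a channel that tests a history of the masked circuit. Take $U_i$ and $S_i$ from Lemma~\ref{lem:mask}. Let $S_0$ consist of $V$ and its key bits in $K$, and let $S_{T+1}$ consist of the designated output qubit and its key bits in $K$. Define states on these two subsystems by
\begin{equation}
\kappa_0\equiv\mathbb E_u\,P_u\tau_VP_u^\dag\otimes\proj u,\qquad\kappa_{T+1}\equiv\mathbb E_u\,P_u\proj1P_u^\dag\otimes\proj u,
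\end{equation}
where $u$ runs over the Pauli labels of the qubits concerned.

Let $J$ be a clock with values $0,\ldots,T$. For $0\leq i\leq T+1$, let $\Pi_i$ project onto the clock values lying in $\{i-1,i\}$, and let $\mathcal E_i$ replace the qubits of $Q$ outside $S_i$ with maximally mixed ones. Since $\sum_i\Pi_i=2I$, the formula
\begin{equation}
\mathcal M(\zeta_{JQ})\equiv\frac12\bigoplus_{i=0}^{T+1}\mathcal E_i(\Pi_i\zeta\Pi_i)
\end{equation}
defines a channel, whose output system we call $R$. It is efficient: choose the parity of $i$ at random, perform the projective measurement consisting of the $\Pi_i$ of that parity, and apply $\mathcal E_i$.

For $1\leq i\leq T$, define isometries from $Q$ to $JQ$ by
\begin{equation}
\Theta_i^\pm\equiv\frac1{\sqrt2}\big(\ket{i-1}\otimes I\pm\ket i\otimes U_i\big).
\end{equation}
The ranges of $\Theta_i^+$ and $\Theta_i^-$ are orthogonal. The ideal output of the test is the state
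\begin{equation}
\mu\equiv\frac1{T+1}\bigg[\Big(\tfrac12\proj0_J\otimes\kappa_0\otimes\pi\Big)\oplus\bigoplus_{i=1}^T\Theta_i^+\pi_Q\Theta_i^{+\dag}\oplus\Big(\tfrac12\proj T_J\otimes\kappa_{T+1}\otimes\pi\Big)\bigg].
\end{equation}
It can be prepared efficiently without any knowledge of the prover.

Let $\mathcal G$ be the set of unitaries $g=\Omega^z\otimes P$, where $\Omega\ket t=e^{2\pi\mathrm{i}t/(T+1)}\ket t$, $0\leq z\leq T$, and $P$ is a Pauli operator on $Q$. We let $g$ act on $R$ block by block. Conjugation by $g$ commutes with every $\Pi_i$ and $\mathcal E_i$, so that
\begin{equation}
\mathcal M(g\zeta g^\dag)=g\,\mathcal M(\zeta)\,g^\dag.\label{eq:cov}
\end{equation}
With $\Phi$ maximally entangled between $JQ$ and $X$, the two states are
\begin{equation}
\alpha_{RX}\equiv\mathcal M(\Phi),\qquad\beta_{RY}\equiv\mathbb E_g\,g\mu g^\dag\otimes\proj g_Y.
\end{equation}

Call a state $\zeta_{JQ}$ \textit{balanced} if measuring its clock gives the uniform distribution. We claim that
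\begin{equation}
F(\alpha\to\beta)=\max_{\zeta\text{ balanced}}F(\mu,\mathcal M(\zeta)).\label{eq:tele}
\end{equation}
If $\zeta$ is balanced, then $\mathbb E_g\,g\zeta g^\dag=\pi_{JQ}$. The transposes of the operators $|JQ|\,g\zeta g^\dag/|\mathcal G|$ therefore form a measurement on $X$. It turns $\Phi$ into $\mathbb E_g\,g\zeta g^\dag\otimes\proj g$. By \eqref{eq:cov} it turns $\alpha$ into $\mathbb E_g\,g\mathcal M(\zeta)g^\dag\otimes\proj g$, whose fidelity with $\beta$ is $F(\mu,\mathcal M(\zeta))$.

Conversely, let $\mathcal N_{X\to Y}$ be any channel. Let $\mathcal U$ measure $Y$, apply $g^\dag$ on outcome $g$, and discard $Y$. The state $\zeta\equiv\mathcal U(\mathcal N(\Phi))$ is balanced, because neither map changes the clock distribution. We then have
\begin{equation}
F(\beta,\mathcal N(\alpha))\leq F(\mathcal U(\beta),\mathcal U(\mathcal N(\alpha)))=F(\mu,\mathcal M(\zeta)).
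\end{equation}
The inequality follows from (F1) and the equality from \eqref{eq:cov}. This proves \eqref{eq:tele}.

We now prove the lower bound. Let $\xi$ be optimal in \eqref{eq:pmax}. Let $\zeta$ be the image of $\Enc(\xi)$ under the isometry $(T+1)^{-1/2}\sum_t\ket t\otimes U_{[t]}$, which is a balanced state. For $1\leq i\leq T$,
\begin{equation}
\tfrac12\mathcal E_i(\Pi_i\zeta\Pi_i)=\frac1{T+1}\,\Theta_i^+\,\mathcal E_i\big(U_{[i-1]}\Enc(\xi)U_{[i-1]}^\dag\big)\,\Theta_i^{+\dag}=\frac1{T+1}\,\Theta_i^+\pi_Q\Theta_i^{+\dag}.
\end{equation}
The first equality holds because $U_i$ acts only on $S_i$, and the second follows from Lemma~\ref{lem:mask}. Block $0$ also agrees with that of $\mu$, since $\xi_V=\tau_V$. Block $T+1$ contains the encoding of the output qubit, whose fidelity with $\kappa_{T+1}$ is $p_{\max}$. By (F1), $F(\mu,\mathcal M(\zeta))\geq p_{\max}$.

For the upper bound, let $\zeta$ be any balanced state, and put
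\begin{equation}
\delta\equiv\Delta(\mu,\mathcal M(\zeta)),\qquad\eta\equiv(T+1)\sqrt\delta.
\end{equation}
A purification of $\zeta$ has the form $(T+1)^{-1/2}\sum_t\ket t\ket{v_t}$ with unit vectors $v_t$. Consider the projector that equals $\Theta_i^-\Theta_i^{-\dag}$ in block $i$ for $1\leq i\leq T$ and vanishes in the two other blocks. Its expectation in $\mu$ is zero, so its expectation in $\mathcal M(\zeta)$ is at most $\delta$. Since $\Theta_i^-\Theta_i^{-\dag}$ acts only on $JS_i$ and is supported within $\Pi_i$, this says that
\begin{equation}
\frac1{4(T+1)}\sum_{i=1}^T\Vert v_i-U_iv_{i-1}\Vert^2\leq\delta.
\end{equation}
The triangle and Cauchy--Schwarz inequalities then give
\begin{equation}
\Vert v_T-U_{[T]}v_0\Vert\leq2\eta.\label{eq:prop}
\end{equation}
The first and last blocks have weight $1/(2T+2)$ in both states. Hence the marginal of $v_0$ on $S_0$ and that of $v_T$ on $S_{T+1}$ are within trace distance $2(T+1)\delta\leq2\eta^2$ of $\kappa_0$ and $\kappa_{T+1}$, respectively.

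Let $\xi$ be the result of applying $\Dec$ to the marginal of $v_0$ on $Q$. Then $\Delta(\xi_V,\tau_V)\leq2\eta^2$. Decoding $v_T$ gives a state that passes $\Pi_{\rm acc}$ with probability at least $1-2\eta^2$. By \eqref{eq:prop} and the second claim of Lemma~\ref{lem:mask}, the state $W\xi W^\dag$ passes with probability at least $1-2\eta^2-2\eta$. By (F3) and (F4), some extension of $\tau_V$ lies within trace distance $2\eta$ of $\xi$. It follows that
\begin{equation}
p_{\max}\geq1-4\eta-2\eta^2.
\end{equation}
If $p_{\max}\leq1/2$, this forces $\eta\geq1/10$, so that $\delta\geq10^{-2}(T+1)^{-2}$. By (F4), $F(\mu,\mathcal M(\zeta))\leq1-\delta^2$, and \eqref{eq:tele} completes the proof.
\end{proof}

\begin{theorem}[Completeness of conversion]\label{thm:conv}
For every problem in QIP(2), an instance of length $\ell$ can be mapped in polynomial time to circuits for $\alpha_{RX}$ and $\beta_{RY}$, with $Y$ classical, such that
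\begin{equation}
F(\alpha\to\beta)\geq1-2^{-\ell}\quad\text{for yes instances},\qquad F(\alpha\to\beta)\leq2^{-\ell}\quad\text{for no instances}.\label{eq:gap}
\end{equation}
For all constants $0<b<a<1$, deciding between $F(\alpha\to\beta)\geq a$ and $F(\alpha\to\beta)\leq b$ is QIP(2)-complete.
\end{theorem}

\begin{proof}
By (C1), choose a verifier with completeness $1-2^{-2\ell}$ and soundness $1/2$. Apply Proposition~\ref{prop:red} and take $r\equiv10^4(T+1)^4\ell$ copies of both states. By \eqref{eq:mult}, the fidelity of conversion is at most $e^{-\ell}$ for no instances and at least $1-r2^{-2\ell}$ for yes instances. Since $r$ is polynomial in $\ell$, this gives \eqref{eq:gap} for large $\ell$. Containment in QIP(2) follows from Proposition~\ref{prop:protocol} with $m=1$, together with (C1).
\end{proof}

\begin{remark}
Classical distributions on $RE$ and $RY$ are compatible as soon as they agree on $R$, so the classical two-marginal problem is only a comparison of two distributions. Proposition~\ref{prop:marg} and Theorem~\ref{thm:conv} show that two quantum marginals can encode any two-message proof.
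\end{remark}

\section{Fidelity of recovery}

Recovery is the special case of conversion in which the source is a marginal of the target. In this section, we show that every conversion problem can be embedded in a recovery problem, with a lost system of any prescribed dimension.

\begin{proposition}[Embedding]\label{prop:embed}
Let $f\equiv F(\alpha\to\beta)$, and let $d,k\geq2$. There is a state $\rho_{ABC}$ with $|A|=d$ such that
\begin{equation}
\sqrt f\,\cos\frac{\pi}{k+1}\;\leq\;\sqrt F(A;B|C)_\rho\;\leq\;\frac1d+\frac k2\sqrt f.\label{eq:embed}
\end{equation}
It satisfies $I(A;B|C)_\rho=2\log d$ and $F(B;A|C)_\rho\leq1/d^2$.
\end{proposition}

\begin{proof}
Pad $X$ and $Y$ with pure ancillas so that they can be identified. Let $B$ consist of $R_i$ and $B_i'$, and let $C$ consist of a classical clock $J$ together with $X_i$ and $C_i'$, where $1\leq i\leq k$ and $|B_i'|=|C_i'|=d$. Define
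\begin{align}
\rho^j&\equiv\bigotimes_{i<j}\big(\beta_{R_iX_i}\otimes\pi_{B_i'C_i'}\big)\otimes\big(\beta_{R_jX_j}\otimes\Phi_{AB_j'}\otimes\pi_{C_j'}\big)\otimes\bigotimes_{i>j}\big(\alpha_{R_iX_i}\otimes\Phi_{B_i'C_i'}\big),\\
\rho&\equiv\sum_{j=1}^kp_j\proj j_J\otimes\rho^j,\qquad p_j\equiv\frac2{k+1}\sin^2\frac{\pi j}{k+1}.\label{eq:stack}
\end{align}

For the lower bound, consider the following recovery map. It reads $j$. If $j<k$, it applies an optimal conversion channel to $X_{j+1}$, moves the contents of $C'_{j+1}$ to $A$, refills $C'_{j+1}$ with $\pi$, and sets the clock to $j+1$. If $j=k$, it acts arbitrarily. For $j<k$ the result differs from $\rho^{j+1}$ only in the factor on $R_{j+1}X_{j+1}$, and so it has fidelity $f$ with $\rho^{j+1}$. By (F1) and (F2),
\begin{equation}
\sqrt F(A;B|C)_\rho\geq\sqrt f\,\sum_{j=1}^{k-1}\sqrt{p_jp_{j+1}}=\sqrt f\,\cos\frac\pi{k+1}.
\end{equation}

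For the upper bound, take any recovery map. By (F1) we may suppose that its output clock is classical. Let $\sigma^{l|j}$ be its unnormalized output with clock value $l$, on the input $\proj j\otimes\Tr_A\rho^j$. There are two cases.

Suppose that $j<l$. The input then contains $\alpha_{R_lX_l}$ as a tensor factor. The marginal of $\sigma^{l|j}$ on $R_lX_l$ is thus the image of $\alpha$ under a completely positive, trace non-increasing map on $X_l$, which can be completed to a channel. The corresponding marginal of $\rho^l$ is $\beta$. By (F1) and (F2), $F(\rho^l,\sigma^{l|j})\leq f$.

Suppose that $j\geq l$. The input then contains $\pi_{B_l'}$ as a tensor factor, and hence so does $\theta^l\equiv\sum_{j\geq l}p_j\sigma^{l|j}$. The marginal of $\rho^l$ on $AB'_l$ is $\Phi$. Keeping only these two systems gives $F(\rho^l,\theta^l)\leq\Tr[\theta^l]/d^2$.

The root fidelity achieved by the recovery map is therefore
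\begin{align}
\sum_l\sqrt F\Big(p_l\rho^l,\ \theta^l+\sum_{j<l}p_j\sigma^{l|j}\Big)&\leq\frac1d\sum_l\sqrt{p_l\Tr\theta^l}+\sqrt f\,\sum_{j<l}\sqrt{p_jp_l}\\
&\leq\frac1d+\frac k2\sqrt f.
\end{align}
The first inequality follows from (F2) and the two cases above. The second follows from Cauchy--Schwarz and $\sum_l\Tr\theta^l\leq1$.

Conditioned on $J=j$, the state $\Phi_{AB'_j}$ is a tensor factor, which gives $I(A;B|C)_\rho=2\log d$. Finally, $\rho_{AC}=\pi_A\otimes\rho_C$, so that any attempt to recover $B$ from $C$ produces a state of the form $\pi_A\otimes\sigma_{BC}$. Reading $J$ and keeping only $AB'_J$ takes this state to a product state with first factor $\pi_A$, and takes $\rho$ to $\Phi$. Hence $F(B;A|C)_\rho\leq1/d^2$.
\end{proof}

\begin{remark}
The recovery map never restores the particular system that was lost. It moves the clock forward and releases the next system, and this is hard to detect because the clock distribution is broad. It can move the clock forward only by performing the conversion. The Petz map, in contrast, just appends $\pi_A$ and achieves fidelity $1/d^2$.
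\end{remark}

\begin{theorem}[Complexity of the fidelity of recovery]\label{thm:main}
Fix $s\in(1/4,1)$. The problem $\operatorname{FoR}(\gamma,s)$ is QIP(2)-complete for $0<\gamma<2$ and QSZK-complete for $\gamma>2$.
\end{theorem}

\begin{proof}
We begin with $\gamma<2$. Containment in QIP(2) is due to \cite{Cooney} and is also a case of Theorem~\ref{thm:conv}. For hardness, map an instance of length $\ell$ to states satisfying \eqref{eq:gap}. Apply Proposition~\ref{prop:embed} with $d=2$ and $k=\ell^c$, for an integer $c$ chosen below.

A circuit for \eqref{eq:stack} samples $j$ in binary. For each $i$ it then compares $i$ with $j$ and prepares the appropriate factor. Its description has length $n$ with
\begin{equation}
k\leq n\leq k\,q(\ell,\log k),
\end{equation}
where the polynomial $q$ does not depend on $c$. Choose $c$ so that $c(2-\gamma)>\gamma\deg q$. Then $n^\gamma/k^2\to0$ as $\ell\to\infty$. For yes instances, \eqref{eq:embed} gives
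\begin{equation}
F(A;B|C)_\rho\geq1-2^{-\ell}-\pi^2/k^2=1-o(n^{-\gamma}).
\end{equation}
For no instances it gives $F(A;B|C)_\rho\leq\frac14(1+k2^{-\ell/2})^2=\frac14+o(1)$. The promise is therefore met for large $\ell$.

We next show that the problem is in QSZK for $\gamma>2$. For a yes instance, (F4) provides a recovered state $\sigma=\mathcal R(\rho_{BC})$ with $\Delta(\rho,\sigma)\leq\delta\equiv n^{-\gamma/2}$. Then
\begin{align}
I(A;B|C)_\rho&=H(B|C)_\rho-H(B|AC)_\rho\\
&\leq H(B|AC)_\sigma-H(B|AC)_\rho\\
&\leq2\delta\log|B|+(1+\delta)\,h_2\big(\delta/(1+\delta)\big),
\end{align}
where $h_2$ is the binary entropy. The first inequality is data processing, and the second is Winter's continuity bound for the conditional entropy \cite{Winter}. Since $\log|B|\leq n$, the last line tends to zero. For a no instance, \eqref{eq:FR} gives $I(A;B|C)_\rho\geq\log(1/s)$. Let $t\equiv\lceil2/\log(1/s)\rceil$ and
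\begin{equation}
\sigma_0\equiv(\rho_{ABC}\otimes\rho_C)^{\otimes t}\otimes\pi,\qquad\sigma_1\equiv(\rho_{AC}\otimes\rho_{BC})^{\otimes t},
\end{equation}
where $\pi$ is a state of one qubit. The difference $H(\sigma_0)-H(\sigma_1)=1-t\,I(A;B|C)_\rho$ is at least $1/2$ for long yes instances and at most $-1$ for no instances. Thus (C3) applies.

Finally, we prove QSZK-hardness with the present parameters. Take $\sigma_0,\sigma_1$ from (C2), let $C$ be trivial, and put
\begin{equation}
\rho_{AB}\equiv\frac14\sum_{u,w\in\{0,1\}}\Phi^{uw}_{AB_0}\otimes(\sigma_u)_{B_1}\otimes(\sigma_w)_{B_2},
\end{equation}
where the $\Phi^{uw}$ are the four Bell states. For a yes instance, $\rho$ is within trace distance $2^{1-\ell}$ of $\pi_A\otimes\pi_{B_0}\otimes\sigma_0^{\otimes2}$. By continuity its fidelity of recovery is $1-O(2^{-\ell/2})$, which exceeds $1-n^{-\gamma}$ for large $\ell$. For a no instance, a measurement on $B_1B_2$ identifies $(u,w)$ except with probability $2^{-\ell}$. A Pauli correction on $B_0$ then yields a state with fidelity at least $1-2^{-\ell}$ to $\Phi$. Monotonicity and continuity give $F(A;B|C)_\rho\leq\frac14+8\cdot2^{-\ell/2}$.
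\end{proof}

\begin{remark}
Suppose that some quantity separated, by a constant gap, the states with $F(A;B|C)\geq0.99$ from those with $F(A;B|C)\leq0.26$, for a qubit $A$ and arbitrary $B$ and $C$. By Theorem~\ref{thm:main}, estimating it would be QIP(2)-hard. Thus no quantity that can be estimated within QSZK characterizes approximate recoverability independently of dimension, unless QSZK contains QIP(2), and with it QMA and NP.
\end{remark}

The embedding also answers the first question in the conclusion of \cite{SW}.

\begin{corollary}[Asymmetry]\label{cor:asym}
Over all states with $|A|=d$, the supremum of $|I_F(B;A|C)-I_F(A;B|C)|$ equals $2\log d$.
\end{corollary}

\begin{proof}
By \eqref{eq:FR}, both surprisals lie between zero and $I(A;B|C)\leq2\log d$. For the reverse inequality, take $\alpha=\beta$ and $k\to\infty$ in Proposition~\ref{prop:embed}.
\end{proof}

\section{Geometric squashed entanglement}\label{sec:gse}

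In this section, we first remove the unbounded optimization from the definition of $\Fsq$. Write $\Gamma_m(\rho)\equiv\Gamma(\rho,\ldots,\rho)$, with $m+1$ arguments. The square of $\Gamma_1$ is the unextendible fidelity of \cite{WWW}. The upper bound below iterates a recovery map, as in the faithfulness argument of Li and Winter \cite{LW} that is used in \cite{SW}.

\begin{proposition}[Finite approximation]\label{prop:finite}
For every state $\rho_{AB}$ and every $m\geq1$,
\begin{equation}
\frac m{m+1}\,\Gamma_m(\rho)\leq\sqrt{\Fsq(A;B)_\rho}\leq\Gamma_m(\rho).
\end{equation}
In particular, if $\rho_{AB}$ is $k$-extendible on $A$, then $\sqrt{\Fsq(A;B)_\rho}\geq1-1/k$.
\end{proposition}

\begin{proof}
For the first inequality, take optimal states $\xi^j$ in \eqref{eq:chain}. Form an extension of $\rho_{AB}$ by choosing $j$ uniformly from $\{0,\ldots,m\}$, preparing $\xi^j$, naming $A_j$ as $A$, and placing $j$ and $A_0\cdots A_{j-1}$ in $E$. For $j\geq1$, the recovery map outputs $A_{j-1}$ as $A$ and replaces $j$ with $j-1$. For $j=0$, it acts arbitrarily. In the block labeled $j-1$, we are then comparing the marginals of $\xi^{j-1}$ and $\xi^j$ on $BA_0\cdots A_{j-1}$, each with weight $1/(m+1)$. The inequality follows from (F1) and (F2).

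For the second inequality, fix an extension $\omega_{ABE}$ and a recovery map $\mathcal R_{E\to AE}$. Define $\omega^j$ on $BA_0\cdots A_j$ by starting from $\omega_{A_jBE}$, applying $\mathcal R$ a total of $j$ times with successive outputs $A_{j-1},\ldots,A_0$, and discarding $E$. One and the same channel takes $\omega_{ABE}$ to $\omega^{j-1}$ and takes $\mathcal R(\omega_{BE})$ to $\Tr_{A_j}\omega^j$. By (F1),
\begin{equation}
F(\omega^{j-1},\Tr_{A_j}\omega^j)\geq F(\omega_{ABE},\mathcal R(\omega_{BE})).\label{eq:iterate}
\end{equation}
Put $\xi^m\equiv\omega^m$. For $j=m,\ldots,1$ in turn, use (F3) to choose an extension $\xi^{j-1}$ of $\omega^{j-1}$ whose fidelity with $\xi^j$ equals the left side of \eqref{eq:iterate}. These states are feasible in \eqref{eq:chain}, which proves the inequality.

If $\rho$ has a symmetric extension to $BA_0\cdots A_{k-1}$, then taking every $\xi^j$ equal to it shows that $\Gamma_{k-1}(\rho)=1$.
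\end{proof}

\begin{corollary}[Computability]
The quantity $\Gamma_m(\rho)$ is the value of a semidefinite program, and $-\log\Gamma_m(\rho)$ is within $\log(1+1/m)$ of $\Esq(A;B)_\rho$.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:finite} with the fact that $\sqrt F(P,Q)$ is the maximum of $\operatorname{Re}\Tr Z$ subject to $\left(\begin{smallmatrix}P&Z\\Z^\dag&Q\end{smallmatrix}\right)\geq0$ \cite{Book}.
\end{proof}

\begin{theorem}[Complexity of the geometric squashed entanglement]
For all constants $0<b<a<1$, deciding between $\Fsq(A;B)_\rho\geq a$ and $\Fsq(A;B)_\rho\leq b$ for a circuit-specified state is QIP(2)-complete.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:protocol} with every $\rho^j$ equal to $\rho$. By Proposition~\ref{prop:finite}, the maximum acceptance probability is within $1/(2m+2)$ of $\frac12+\frac12\sqrt{\Fsq(A;B)_\rho}$. A large constant $m$, together with (C1), gives containment in QIP(2).

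For hardness, take $\alpha,\beta$ satisfying \eqref{eq:gap}, and put $f\equiv F(\alpha\to\beta)$. The circuit for $\alpha_{RX}$ also prepares the complementary marginal $\alpha_{RE}$ of Proposition~\ref{prop:marg}. Pad $E$ and $Y$ to a common dimension $d\geq2^\ell$, and fix $k$ with $(1-1/k)^2>a$.

Let $B$ consist of a copy $R_{ij}=R_{ji}$ of $R$ for each pair of distinct $i,j\in\{1,\ldots,k\}$, and of a $d$-dimensional system $R_{ii}$ for each $i$. Let $A$ consist of a classical label and $d$-dimensional systems $Z_1,\ldots,Z_k$. Define $\rho_{AB}\equiv\frac1k\sum_i\proj i\otimes\rho^i$, where
\begin{equation}
\rho^i\equiv\bigotimes_{j<i}\beta_{R_{ij}Z_j}\otimes\Phi_{R_{ii}Z_i}\otimes\bigotimes_{j>i}\alpha_{R_{ij}Z_j}\otimes\nu^i.
\end{equation}
Here $\alpha_{R_{ij}Z_j}$ is a copy of $\alpha_{RE}$. The state $\nu^i$ places $\pi$ on each remaining $R_{jj}$ and $\alpha_R$ on each remaining $R_{jl}$ with $j\neq l$.

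Consider a yes instance. By Proposition~\ref{prop:marg}, there is a state $\xi_{REY}$ with $\xi_{RE}=\alpha_{RE}$ and $F(\xi_{RY},\beta)=f$. Replacing $\beta$ with $\xi_{RY}$ in the definition of $\rho$ gives a state $\tilde\rho$ with $F(\rho,\tilde\rho)\geq f^k$. This state is $k$-extendible on $A$. To see this, give the labels $1,\ldots,k$ to $k$ parties. For $i<j$, place $\xi$ on $R_{ij}$, system $Z_j$ of party $i$, and system $Z_i$ of party $j$. Place $\Phi$ on $R_{ii}$ and system $Z_i$ of party $i$. Then permute the parties at random. Proposition~\ref{prop:finite} and continuity give
\begin{equation}
\Fsq(A;B)_\rho\geq(1-1/k)^2-8\sqrt{k2^{-\ell}},
\end{equation}
which exceeds $a$ for large $\ell$.

Now consider a no instance. Let $\xi,\xi'$ be states on $BA_0A_1$ that attain $\Gamma_1(\rho)$, so that $\xi_{A_0B}=\xi'_{A_1B}=\rho$. Measure the labels of $A_0$ and $A_1$, and let $\xi^{ij},\xi'^{ij}$ be the unnormalized states for the outcome $(i,j)$. Then
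\begin{equation}
k\,\xi^{ij}_{A_0B}\leq\rho^i,\qquad k\,\xi'^{ij}_{A_1B}\leq\rho^j.
\end{equation}
Keep only $R_{ij}$, system $Z_j$ of $A_0$, and system $Z_i$ of $A_1$. For $i\neq j$, the two right-hand sides become $\alpha_{RE}$ and $\beta_{RY}$, in one order or the other. The last claim of Proposition~\ref{prop:marg} then gives $\sqrt F(\xi^{ij},\xi'^{ij})\leq\sqrt f/k$. For $i=j$, both become $\Phi$. Every extension of $\Phi_{RE}$ has a marginal on $RY$ of the form $\pi\otimes\sigma$, so the same proposition gives $\sqrt F(\xi^{ii},\xi'^{ii})\leq1/(dk)$. Summing over the outcomes, we find that
\begin{equation}
\sqrt{\Fsq(A;B)_\rho}\leq\Gamma_1(\rho)\leq(k-1)\sqrt f+\frac1d\leq k2^{-\ell/2},
\end{equation}
which is below $\sqrt b$ for large $\ell$.
\end{proof}

It was shown in \cite{SW} that $\Esq$ is monotone under classical communication from Bob to Alice. Monotonicity in the other direction and lockability were left open there.

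\begin{corollary}[Locking]
For every $d$, there is a state with $\Esq(A;B)\leq1$ for which one classical bit from Alice to Bob raises $\Esq$ to at least $\log d$. Hence $\Esq$ is lockable and is not an LOCC monotone.
\end{corollary}

\begin{proof}
Let Alice hold a uniform bit $i$ and a system that is maximally entangled with $B_i$. Here Bob holds $d$-dimensional systems $B_0$ and $B_1$, and $B_{1-i}$ is maximally mixed. This state is two-extendible on $A$, with the second copy of Alice holding $1-i$. Proposition~\ref{prop:finite} thus gives $\Esq\leq1$. Once Bob has a copy of $i$, local operations produce $\Phi$, so that $\Esq\geq\log d$. Discarding his copy of the bit restores the original state.
\end{proof}

\section{Conclusion}

We have closed the gap between the upper and lower bounds of \cite{Cooney}. For circuit-specified states, deciding whether one lost qubit is recoverable is as hard as any problem with a two-message quantum interactive proof. This remains true when the recovery is promised to have infidelity at most $n^{-\gamma}$, for any $\gamma<2$. For $\gamma>2$, the conditional mutual information decides the question and the problem is QSZK-complete. Approximate state conversion, approximate compatibility of two marginals, and estimation of the geometric squashed entanglement are QIP(2)-complete as well.

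Several questions remain. We have not determined the complexity at $\gamma=2$, where the constant in front of $n^{-2}$ may matter. Our hard instances have a large system $B$ and no geometric structure, so it would be interesting to know what happens for bounded $B$, or for ground and thermal states of local Hamiltonians. Finally, our embedding does not apply to the measurement recoverability of \cite{SW}, because an entanglement-breaking channel cannot preserve the unused part of the shift register.

\begin{thebibliography}{99}

\bibitem{BK} H.~Barnum and E.~Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \textit{J. Math. Phys.} 43, 2097 (2002).

\bibitem{BST} A.~Ben-Aroya, O.~Schwartz, and A.~Ta-Shma. Quantum expanders: motivation and construction. \textit{Theory of Computing} 6, 47 (2010).

\bibitem{BT} M.~Berta and M.~Tomamichel. The fidelity of recovery is multiplicative. \textit{IEEE Trans. Inf. Theory} 62, 1758 (2016).

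\bibitem{BG} A.~Broadbent and A.~B.~Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. \textit{Proc. FOCS} (2020).

\bibitem{Cooney} T.~Cooney, C.~Hirche, C.~Morgan, J.~P.~Olson, K.~P.~Seshadreesan, J.~Watrous, and M.~M.~Wilde. Operational meaning of quantum measures of recovery. \textit{Phys. Rev. A} 94, 022310 (2016).

\bibitem{DFLY} R.~Duan, Y.~Feng, X.~Li, and M.~Ying. Multiple-copy entanglement transformation and entanglement catalysis. \textit{Phys. Rev. A} 71, 042319 (2005).

\bibitem{FR} O.~Fawzi and R.~Renner. Quantum conditional mutual information and approximate Markov chains. \textit{Commun. Math. Phys.} 340, 575 (2015).

\bibitem{GC} D.~Gottesman and I.~L.~Chuang. Demonstrating the viability of universal quantum computation using teleportation and single-qubit operations. \textit{Nature} 402, 390 (1999).

\bibitem{GSY} A.~B.~Grilo, W.~Slofstra, and H.~Yuen. Perfect zero knowledge for quantum multiprover interactive proofs. \textit{Proc. FOCS} (2019).

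\bibitem{HMW} P.~Hayden, K.~Milner, and M.~M.~Wilde. Two-message quantum interactive proofs and the quantum separability problem. \textit{Quantum Inf. Comput.} 14, 384 (2014).

\bibitem{HKSS} T.~H.~Hsieh, I.~H.~Kim, S.~Sang, and Z.~Song. A mixed-state topological invariant. arXiv:2612.00971 (2026).

\bibitem{ISW} Y.~Ishai, A.~Sahai, and D.~Wagner. Private circuits: securing hardware against probing attacks. \textit{Proc. CRYPTO} (2003).

\bibitem{JUW} R.~Jain, S.~Upadhyay, and J.~Watrous. Two-message quantum interactive proofs are in PSPACE. \textit{Proc. FOCS} (2009).

\bibitem{KKR} I.~H.~Kim, A.~Kitaev, and D.~Ranard. Topological phases and extendible states. arXiv:2611.39255 (2026).

\bibitem{KSV} A.~Kitaev, A.~Shen, and M.~Vyalyi. \textit{Classical and Quantum Computation}. American Mathematical Society (2002).

\bibitem{LTW} D.~Leung, B.~Toner, and J.~Watrous. Coherent state exchange in multi-prover quantum interactive proof systems. \textit{Chicago J. Theor. Comput. Sci.} (2013).

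\bibitem{LW} K.~Li and A.~Winter. Squashed entanglement, $k$-extendibility, quantum Markov chains, and recovery maps. \textit{Found. Phys.} 48, 910 (2018).

\bibitem{Renyi} R\'enyi quantum conditional mutual information. arXiv:2612.34883 (2026).

\bibitem{SW} K.~P.~Seshadreesan and M.~M.~Wilde. Fidelity of recovery, geometric squashed entanglement, and measurement recoverability. arXiv:1410.1441; \textit{Phys. Rev. A} 92, 042321 (2015).

\bibitem{WWW} K.~Wang, X.~Wang, and M.~M.~Wilde. Quantifying the unextendibility of entanglement. \textit{New J. Phys.} 26, 033013 (2024).

\bibitem{Wat} J.~Watrous. Limits on the power of quantum statistical zero-knowledge. \textit{Proc. FOCS} (2002).

\bibitem{Book} J.~Watrous. \textit{The Theory of Quantum Information}. Cambridge University Press (2018).

\bibitem{Winter} A.~Winter. Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints. \textit{Commun. Math. Phys.} 347, 291 (2016).

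\end{thebibliography}

\end{document}
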